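# The exponential cost of the indegree in linear non-Gaussian structural equation models with bounded variances

Claude

*Autonomous unpublished manuscript*

## Abstract

A sub-Gaussian linear non-Gaussian acyclic model (LiNGAM) with $p$ nodes and indegree $d$ is known to be learnable from order $d\log(p/d)$ samples, given two-sided covariance eigenvalue bounds and a minimal dependence condition. This study shows that the worst-case cost becomes exponential in $d$ when only variances and edge weights are controlled. We consider sub-Gaussian, uniformly non-Gaussian errors of variance at least one, marginal variances at most $\lambda$, and edge weights of magnitude in $[\beta,3/2]$. The error class is assumed to contain a smooth law. Let $N=\min\{\lambda^d,p\}$. For every $\lambda>1$ and $\gamma\in(0,1)$, if $\beta$ is below a constant and $d$ is above a constant, the minimax sample size for graph recovery lies between constant multiples of $N^{1-\gamma}\beta^{-2}\log p$ and $(N\log N)\beta^{-2}\log p$. The lower bound holds even when the causal ordering and the error law are known. With a smaller exponent, it extends to recovering any fixed fraction of the graph, for $d$ up to a small multiple of $p$. It also extends, again with a smaller exponent, to models whose largest covariance eigenvalue is at most $\lambda$.

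## 1 Introduction

Non-Gaussian errors make the directed acyclic graph (DAG) of a linear structural equation model (SEM) identifiable from observational data (Shimizu et al., 2006, 2011). For sparse graphs, recovery is possible with fewer samples than variables (Wang and Drton, 2020; Zhao et al., 2022). Oh et al. (2025) obtain the rate $d\log(p/d)$, where $p$ is the number of nodes and $d$ is the maximum indegree. Their result places no explicit restriction on outdegrees or path cancellation. It assumes a lower bound on nonzero distance covariances, together with

$$\lambda_0^{-1}\le\Lambda_{\min}(\Sigma)\le\Lambda_{\max}(\Sigma)\le\lambda_0, \tag{1}$$

where $\Sigma$ is the covariance matrix.

Condition (1) is global, and it already limits the indegree. If all weights have magnitude at least $\beta$, then a node with $d$ parents has variance at least $d\beta^2/\lambda_0$, so $d\le\lambda_0^2/\beta^2$. Daskalakis et al. (2025) make this observation for Gaussian models.

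A natural relaxation keeps two local consequences of (1): no error variance is small, and no marginal variance is large. Each equation then has a bounded signal-to-noise ratio, and $d$ can grow while all other constants stay fixed. Is the sample complexity still linear, or at least polynomial, in $d$?

This study gives a negative answer and identifies the base of the exponential growth. Normalize the error variances to be at least one, and let $\lambda>1$ bound the marginal variances. For uniformly non-Gaussian sub-Gaussian errors from a class containing a smooth law, small constant $\beta$, and large $d$, we prove the following.

- Exact recovery requires order $\min\{\lambda^d,p\}^{1-\gamma}\beta^{-2}\log p$ samples, where $\gamma>0$ can be made arbitrarily small by decreasing $\beta$. An upper bound shows that the exponent cannot exceed one. In particular, indegree $\log_\lambda p$ already forces almost linearly many samples in $p$.
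- Attaining any fixed overlap with the true edge set requires $\min\{e^d,p\}^{\Omega(1)}$ samples, for $d$ up to a small multiple of $p$.
- Exact recovery requires $\min\{e^d,p\}^{\Omega(1)}$ samples even if $\Lambda_{\max}(\Sigma)\le\lambda$, however close $\lambda$ is to one.

To our knowledge, these are the first lower bounds exponential in the indegree for linear SEMs with bounded weights and variances. The hard models violate the lower half of (1), so the results do not contradict Oh et al. (2025). They show that this half cannot be replaced by bounds on the error variances and weights.

Section 2 defines the model class and reviews related work. Section 3 studies how close two different structural equations can be. Section 4 gives an estimator and the sample complexity bounds, Section 5 an explicit example, and Section 6 open questions. Proofs are in the Supplementary.

## 2 Preliminaries

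### 2.1 Problem Settings

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$, and let $\mathrm{Pa}(j)$ be the parent set of node $j$. An *ordering* lists every node after its parents. A set is *ancestral* if it contains the parents of all its members. We observe $n$ independent copies of $X$, where

$$X_j=\sum_{k\in\mathrm{Pa}(j)}\beta_{k,j}X_k+\epsilon_j \tag{2}$$

and the errors $\epsilon_j$ are independent and centered. We set $\beta_{k,j}=0$ for $k\notin\mathrm{Pa}(j)$.

A *$k$-form* is a linear combination of at most $k$ coordinates of $X$. We write $\mathbb E_n$ for the sample mean, $\|U\|^2=\mathbb EU^2$, and $\|U\|_n^2=\mathbb E_nU^2$. Euclidean and operator norms are written $\|\cdot\|_2$.

### 2.2 LiNGAMs with Bounded Variances

Let $\mathcal E(\kappa,\nu)$ be the set of laws of variables $\xi$ with mean zero and variance one such that $\mathbb Ee^{t\xi}\le e^{\kappa t^2/2}$ for all real $t$, and whose Kolmogorov distance from $N(0,1)$ is at least $\nu$. The constants $\kappa\ge1$ and $\nu>0$ are fixed throughout.

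For $1\le d<p$, $\lambda>1$ and $0<\beta\le1$, let $\mathcal M_{p,d}(\lambda,\beta)$ be the class of models (2) with indegree at most $d$ such that:

- $\epsilon_j=\sigma_j\xi_j$, where $\sigma_j\ge1$ and the law of $\xi_j$ is in $\mathcal E(\kappa,\nu)$;
- $\mathrm{Var}(X_j)\le\lambda$ for every $j$;
- $\beta\le|\beta_{k,j}|\le3/2$ for every edge.

Condition (1) implies both variance conditions, with $\lambda=\lambda_0^2$, after $X$ is multiplied by $\sqrt{\lambda_0}$. Let $n^*$ be the least sample size at which some estimator returns $G$ with probability at least $3/4$ under every model in the class.

### 2.3 Relevant Bounds for Linear SEMs

The lower bounds of Ghoshal and Honorio (2017), Gao et al. (2022) and Oh et al. (2025) for linear SEMs grow at most polynomially with the indegree. The same holds for the extension to cyclic models by Oh et al. (2026), which also assumes (1).

The closest work is Daskalakis et al. (2025), on equal-variance Gaussian models without eigenvalue bounds. With $\tau=1+\max_k\sum_j\beta_{k,j}^2$, they prove a lower bound of order $\max\{\beta^{-4},\tau\beta^{-2}\}\log p$ and an upper bound at most $d$ times larger. For bounded variances, they give an efficient algorithm whose sample size scales with $d^4\tau^3$. Shin et al. (2026) improve this to $d^2\tau$.

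These bounds leave $\tau$ as a free parameter. In our class, $\tau$ can be of order $p$ even for a star, so they do not determine how the worst case depends on $d$. Our lower-bound proofs also apply to standard Gaussian errors. They therefore show that $\tau$ in these upper bounds cannot be replaced by any polynomial in $d$, even with bounded weights and variances.

Exponential dependence on the degree is known for Ising models (Santhanam and Wainwright, 2012), where strong interactions can nearly freeze a group of spins. In our class, each variable keeps at least a $1/\lambda$ share of its variance given its parents.

## 3 New Properties of LiNGAMs with Bounded Variances

We first show that equations with different parent sets cannot be arbitrarily close. Call $w\in\mathbb R^p$ *admissible* if it has at most $d$ nonzero entries, each of magnitude in $[\beta,3/2]$.

**Proposition 1.** *Consider a model in $\mathcal M_{p,d}(\lambda,\beta)$. If admissible vectors $w$ and $w'$ have different supports, then*

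$$\mathrm{Var}\big((w-w')^\top X\big)\ge\beta^2\lambda^{-(d-1)}.$$

The main work is to show that this exponential decay occurs. For intuition, take independent unit-variance $\zeta_i$, and set $Y_0=\zeta_0$ and $Y_i=\zeta_i-2\zeta_{i-1}$. All variances are bounded, yet

$$\sum_{i=0}^m2^{-i}Y_i=2^{-m}\zeta_m.$$

Hence a child of $Y_0,\dots,Y_m$ can drop the parent $Y_0$ almost unnoticed by adjusting its other weights. This is the mechanism of linear feedback coding (Elias, 1956; Schalkwijk and Kailath, 1966). The all-pass filter used below is also familiar in that setting (Elia, 2004).

This example is outside our class, because its equations $Y_i=\zeta_i-\sum_{l<i}2^{i-l}Y_l$ have exponentially large weights. We replace each equation by a tree that amplifies a signal while averaging out noise, in the spirit of von Neumann (1956). The leaves of the tree would need very small weights, so we add offsets that cancel at the next level. A second zero in the filter keeps the variance of these offsets bounded.

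**Parameters.** Fix $K>1$, $\rho\in[0,1)$, $\omega\in(0,1]$, an even integer $r\ge2$, and $\theta\in(0,1)$ with $r\theta^2<1<r\theta$. Define

$$H(z)=\frac{(1-Kz)(1-z)}{(1-z/K)(1-\rho z)},\qquad \frac1{H(z)}=1-\sum_{t\ge1}g_tz^t. \tag{3}$$

The poles of $1/H$ are simple and lie at $1/K$ and $1$. Hence $|g_t|\le C_0K^t$ for some $C_0\ge2$. Given integers $q,m\ge1$, let $D$ be the least integer with

$$\Gamma:=(r\theta)^D\ge2C_0K^m/\omega .$$

**The module.** Every node below has its own unit-variance error, written $\epsilon$.

1. Create a *block* of nodes $Z_k=-(1-\rho)\sum_{l<k}Z_l+\epsilon$ for $k=1,\dots,q$. Let $Y_0$ be the form $\sum_kZ_k$, rescaled to unit variance.
2. For $i=1,\dots,m$, put $F_i=\sum_{l=0}^{i-1}g_{i-l}Y_l$ and $R_{i-1}=\sum_{l=0}^{i-1}Y_l$. Create a complete $r$-ary tree of height $D$, with edges of weight $\theta$ directed toward the root. Its leaves have equations
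$$U=\pm\omega R_{i-1}+F_i/\Gamma+\epsilon, \tag{4}$$
and each node of height one receives $r/2$ leaves of each sign. The root is the node $Y_i$.

Finally, set $R_m=\sum_{i=0}^mY_i$ and $\Delta=\sum_{i=0}^mK^{-i}Y_i$, and define the constants

$$\bar\sigma^2=\frac1{1-r\theta^2},\qquad \lambda_1=\frac{2\bar\sigma^2K^2}{1+\rho},\qquad \mu^2=\frac{\bar\sigma^2K^2}{1-\rho^2},\qquad \chi=\frac{\log r}{\log(r\theta)}.$$

**Proposition 2.** *The module has the following properties, with $C$ independent of $q$ and $m$.*

*(i) It has at most $q+CmK^{\chi m}$ nodes and indegree at most $\max\{r,q+m\}$. Its weights have magnitude between $\min\{1-\rho,\ \theta,\ \omega\sqrt{1-\rho^2}/2\}$ and $3/2$.*

*(ii) Every node has variance at most $\max\{\lambda_1,\ 1+1.9\,\omega^2\mu^2\}$.*

*(iii) $\mathrm{Var}(R_m)\le\mu^2$ and $\mathrm{Var}(\Delta)\le\lambda_1(K-1)^{-2}K^{-2m}$.*

**Readers.** Put $b=\beta/\min\{\sqrt{1-\rho^2},\,1-1/K\}$. A *reader* is a node without children that has one of two equations:

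$$\text{on: }\ X=bR_m+\epsilon,\qquad\quad \text{off: }\ X=b(R_m-\Delta)+\epsilon. \tag{5}$$

In both states, $Y_1,\dots,Y_m$ are parents and all weights lie in $[\beta,b]$. The block nodes are parents only in the on state. Thus the states differ in $q$ edges, while their conditional means differ only by the exponentially small form $b\Delta$.

## 4 Algorithm

To match the lower bound, we need an estimator whose accuracy does not depend on the conditioning of $\Sigma$. We follow the top-down strategy of Shimizu et al. (2011) and Oh et al. (2025), but test each candidate error against all sparse forms. Dependence is measured through characteristic functions, as in Csörgő (1985):

$$T(U,W)=\max_{|s|,|t|\le1}\Big|\mathbb Ee^{\mathrm i(sU+tW)}-\mathbb Ee^{\mathrm isU}\,\mathbb Ee^{\mathrm itW}\Big|.$$

Let $\widehat T$ be the same expression with $\mathbb E_n$ in place of $\mathbb E$. Let $(\widehat U,\widehat W)$ be the Gram–Schmidt orthonormalization of $(U,W)$ with respect to $\|\cdot\|_n$. The score of a form $U$ is

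$$\widehat{\mathcal S}(U)=\sup_W\widehat T(\widehat U,\widehat W),$$

where $W$ ranges over the $(d+1)$-forms that are linearly independent of $U$ on the sample.

> **Algorithm 1**
>
> **Input:** $n$ samples and the bounds $d,\lambda,\beta$.
>
> Initialize $\mathcal R=\emptyset$. While $\mathcal R\ne V$:
>
> 1. Call $(j,w)$ a candidate if $j\notin\mathcal R$, $w$ is admissible with support in $\mathcal R$, and $0<\|X_j-w^\top X\|_n^2\le2\lambda$. If there is no candidate, report failure.
> 2. Select a candidate whose score $\widehat{\mathcal S}(X_j-w^\top X)$ is within $1/n$ of the infimum.
> 3. Set $\widehat{\mathrm{Pa}}(j)=\mathrm{supp}(w)$ and add $j$ to $\mathcal R$.
>
> **Output:** the order of selection, and the graph $\widehat G$ with these parent sets.

### 4.1 Theoretical Guarantees

#### 4.1.1 Required Assumptions

The upper bound requires only membership in $\mathcal M_{p,d}(\lambda,\beta)$. The lower bounds require one smooth law in the error class.

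**Assumption 3.** *The class $\mathcal E(\kappa,\nu)$ contains a law with density $f$ such that, for some $\mathcal I<\infty$,*

$$\mathrm{KL}\big(f(\cdot-t)\,\|\,f\big)\le\mathcal I t^2\quad\text{for all real }t.$$

An example is the law of $(\xi_1+\xi_2)/\sqrt2$, where $\xi_1$ is standard normal and $\xi_2$ is an independent random sign. It has $\kappa=1$, and $\mathcal I=1$ by the data processing inequality. Hence Assumption 3 holds for all sufficiently small $\nu$.

#### 4.1.2 Consistency

**Theorem 4.** *Consider a model in $\mathcal M_{p,d}(\lambda,\beta)$. Let $\delta\in(0,1/2)$ and $\mathcal L=d\log(ep/d)+\log(1/\delta)$. There is a constant $C=C(\lambda,\kappa,\nu)$ such that each of the following holds with probability at least $1-\delta$.*

*(i) If $n\ge C\beta^{-2}\mathcal L$, then Algorithm 1 returns a valid ordering.*

*(ii) If $n\ge C\beta^{-2}\min\{\lambda^{d-1},\Lambda_{\min}(\Sigma)^{-1}\}\,\mathcal L$, then $\widehat G=G$.*

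*(iii) If $n\ge C\beta^{-2}p\log(p/\delta)$, then the following procedure returns $G$. Obtain an ordering from Algorithm 1 on half of the sample. On the other half, regress each node on its predecessors and keep the coefficients of magnitude above $\beta/2$.*

Part (ii) gives the rate $d\log(ep/d)$ whenever $\beta$ and $\Lambda_{\min}(\Sigma)$ are bounded below. Without the eigenvalue bound, it pays a factor of at most $\lambda^{d-1}$.

#### 4.1.3 Sample Optimality

Our main result shows that nearly all of this factor is necessary. In Theorems 5, 7 and 8, every error has density $f$. The conclusions hold even for estimators that are given $f$ and a valid ordering.

**Theorem 5.** *Suppose that Assumption 3 holds. For every $\lambda>1$ and $\gamma\in(0,1)$, there are positive constants $c,\beta_0,d_0$, depending only on $\lambda,\gamma,\mathcal I$, with the following property. If $\beta\le\beta_0$, $d_0\le d<p$, and*

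$$n\le c\,\min\{\lambda^d,p\}^{1-\gamma}\,\frac{\log p}{\beta^2},$$

*then every estimator has $\Pr(\widehat G\ne G)\ge1/2$ under some model in $\mathcal M_{p,d}(\lambda,\beta)$.*

Applying Theorem 4(ii) when $\lambda^d\le p$, and Theorem 4(iii) otherwise, gives the upper half of the following statement.

**Corollary 6.** *Suppose that Assumption 3 holds. Let $\lambda,\gamma,\beta,d,p$ be as in Theorem 5, and put $N=\min\{\lambda^d,p\}$. Then, with $C=C(\lambda,\kappa,\nu)$,*

$$c\,N^{1-\gamma}\,\frac{\log p}{\beta^2}\ \le\ n^*\ \le\ C\,(N\log N)\,\frac{\log p}{\beta^2}.$$

The difficulty is not limited to a few edges. Almost the entire edge set can be hidden.

**Theorem 7.** *Suppose that Assumption 3 holds. For every $\lambda>1$ and $\gamma\in(0,1)$, there are positive constants $c,\beta_0,d_0$, depending only on $\lambda,\gamma,\mathcal I$, with the following property. If $\beta\le\beta_0$, $d_0\le d\le cp$, and $n\le c\beta^{-2}\min\{e^d,p\}^c$, then every edge set estimator $\widehat E$ satisfies*

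$$\mathbb E\,\frac{|\widehat E\cap E|}{|\widehat E\cup E|}\le\gamma$$

*under some model in $\mathcal M_{p,d}(\lambda,\beta)$ with $|E|\ge pd/2$.*

Finally, exponential growth persists when the upper half of (1) is kept.

**Theorem 8.** *Suppose that Assumption 3 holds. For every $\lambda>1$, there are positive constants $c,\beta_0,d_0$, depending only on $\lambda,\mathcal I$, with the following property. If $\beta\le\beta_0$, $d_0\le d<p$, and $n\le c\beta^{-2}\min\{e^d,p\}^c\log p$, then every estimator has $\Pr(\widehat G\ne G)\ge1/2$ under some model in $\mathcal M_{p,d}(\lambda,\beta)$ with $\Lambda_{\max}(\Sigma)\le\lambda$.*

The range $\lambda>1$ cannot be enlarged, since $\lambda=1$ forces the graph to be empty.

## 5 Numerical Example

Small weights are not needed for exponential growth. Take

$$K=2,\quad \rho=0,\quad r=2,\quad \theta=\tfrac23,\quad \omega=1,\quad \beta=\tfrac12,\quad q=1,\quad m=d-1\ge2.$$

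Then $\bar\sigma^2=9$, $\lambda_1=72$, $\mu=6$, $b=1$ and $K^\chi<6$. Leaves have variance at most $1+1.9\cdot36<72$, and readers have variance at most $1+(6+\sqrt{72}/4)^2<72$. All weights have magnitude in $[0.5,1.5]$, the range used in the main simulations of Oh et al. (2025). Moreover, $\mathrm{Var}(\Delta)\le288\cdot4^{-d}$.

Use the error law given after Assumption 3, and let $p\ge C6^d$ for a large absolute constant $C$. The argument of Section 10 then shows that every estimator fails with probability at least $1/2$ on some model in $\mathcal M_{p,d}(72,1/2)$ whenever

$$n\le4^d\log(p/2)/1152 .$$

## 6 Conclusion

Under bounded variances and weights, a causal ordering can be learned from order $d\log(ep/d)$ samples. The graph is much harder. Until the cost saturates near $p$, it grows exponentially in $d$, with a base that approaches $\lambda$ as $\beta$ decreases.

Several questions remain open. We have not determined the exact base for a fixed $\beta$, or under the constraint $\Lambda_{\max}(\Sigma)\le\lambda$. The hard models use tuned path cancellations and large outdegrees, so they do not describe typical random weights. Algorithm 1 serves to establish the statistical rate: it uses exhaustive search, takes $d,\lambda,\beta$ as inputs, and has a constant obtained by compactness.

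# Supplementary

## 7 Proof for Proposition 1

Fix an ordering and put $v=w-w'$. Let $k$ be the last node that lies in exactly one of the two supports. Then $|v_k|\ge\beta$. Let $A$ be the set of nodes after $k$ that lie in either support. These nodes lie in both supports, so $|A|\le d-1$.

Expand each $X_l$ in the errors, and obtain $\widetilde X_l$ by deleting the errors of all nodes before $k$. By independence, this deletion cannot increase the variance of any form. Moreover, $\widetilde X_l=0$ for $l$ before $k$. The formula for a regression residual variance gives

$$\mathrm{Var}(v^\top X)\ge\mathrm{Var}\Big(v_k\widetilde X_k+\sum_{l\in A}v_l\widetilde X_l\Big)\ge\beta^2\,\frac{\det\mathrm{Cov}(\widetilde X_{\{k\}\cup A})}{\det\mathrm{Cov}(\widetilde X_A)}.$$

The numerator is the product of the successive residual variances along the ordering. Each factor is at least one, because each variable contains its own error, which is absent from the earlier variables. The denominator is at most $\lambda^{|A|}$ by Hadamard's inequality. ∎

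## 8 Proof for Proposition 2

**The block.** The partial sums $S_k=\sum_{l\le k}Z_l$ satisfy $S_k=\rho S_{k-1}+\epsilon$. Hence $1\le\mathrm{Var}(S_k)\le(1-\rho^2)^{-1}$. The coefficient of each $Z_k$ in $Y_0$ therefore lies in $[\sqrt{1-\rho^2},1]$, and

$$\mathrm{Var}(Z_k)\le1+\frac{(1-\rho)^2}{1-\rho^2}=\frac2{1+\rho}\le\lambda_1.$$

**Part (i).** For $t\le m$, we have $|g_t|/\Gamma\le\omega/2$. Thus the coefficient of each of $Y_0,\dots,Y_{i-1}$ in (4) has magnitude in $[\omega/2,3\omega/2]$. Together with the coefficients of $Y_0$, this gives the weight bounds. The indegree bound follows from the definition.

Each tree has at most $2r^D=2\Gamma^\chi$ nodes. Minimality of $D$ gives $\Gamma\le2r\theta C_0K^m/\omega$, which proves the size bound.

**The trees.** The terms $\pm\omega R_{i-1}$ cancel at height one. By induction, a node $u$ at height $t\ge1$ in tree $i$ equals

$$(r\theta)^{t-D}F_i+\zeta_u,\qquad \zeta_u=\sum_{v}\theta^{\mathrm{dist}(v,u)}\epsilon_v, \tag{6}$$

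where $v$ ranges over the subtree rooted at $u$. We have $\mathrm{Var}(\zeta_u)\le\sum_{k\ge0}(r\theta^2)^k=\bar\sigma^2$.

Write $\zeta_i$ for this noise term at the root $Y_i$, and put $\zeta_0=Y_0$. The variables $\zeta_0,\dots,\zeta_m$ are independent, with variances at most $\bar\sigma^2$. By (6),

$$Y_i-\sum_{t=1}^ig_tY_{i-t}=\zeta_i\qquad(0\le i\le m).$$

By (3), the sequences $(Y_i)$, $(F_i)$, $(R_i)$ and $\big(\sum_{l\le i}K^{i-l}Y_l\big)$ are therefore the convolutions of $(\zeta_i)$ with the Taylor coefficients of

$$H,\qquad H-1,\qquad \frac{H}{1-z},\qquad \frac{H}{1-Kz}, \tag{7}$$

respectively, where $F_0=0$.

On the unit circle, $|1-Kz|=K|1-z/K|$ and $|1-Kz|\ge K-1$. Also $H(0)=1$. By Parseval's identity, the sums of squared coefficients of the four functions in (7) are at most

$$\frac{2K^2}{1+\rho},\qquad \frac{2K^2}{1+\rho}-1,\qquad \frac{K^2}{1-\rho^2},\qquad \frac{2K^2}{(1+\rho)(K-1)^2}.$$

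**Part (iii).** The third bound gives $\mathrm{Var}(R_i)\le\mu^2$ for all $i$. The fourth gives $\mathrm{Var}(K^m\Delta)\le\lambda_1/(K-1)^2$.

**Part (ii).** The second bound gives $\mathrm{Var}(F_i)\le\lambda_1-\bar\sigma^2$. The two terms in (6) are independent, so every tree node above the leaves has variance at most $\lambda_1$.

For the leaves, note that $\Gamma\ge4/\omega$ and $\lambda_1\le2\mu^2$. By (4), a leaf has variance at most

$$1+\omega^2\mu^2\big(1+\sqrt2/4\big)^2\le1+1.9\,\omega^2\mu^2.\qquad∎$$

## 9 Proof for Theorem 4

We use the Darmois–Skitovitch theorem (Darmois, 1953; Skitovitch, 1953): if two linear combinations of finitely many independent variables are independent, then every variable with a nonzero coefficient in both is Gaussian. The first lemma is a routine stability version of it.

**Lemma 9.** *Let $\xi$ and $\xi'$ be independent, with laws in $\mathcal E(\kappa,\nu)$ and $\mathcal E(\kappa,0)$, respectively. For $\psi_0<\pi/2$, there is $c=c(\kappa,\nu,\psi_0)>0$ such that*

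$$T(\xi\cos\psi+\xi'\sin\psi,\ \xi'\cos\psi-\xi\sin\psi)\ge c\psi\qquad(0\le\psi\le\psi_0).$$

*Proof.* Let $\varphi_1,\varphi_2$ be the characteristic functions of $\xi,\xi'$. Let $\Psi(\psi;s,t)$ be the expression inside the absolute value in the definition of $T$. Then $\Psi(0;s,t)=0$. Since both means vanish,

$$\partial_\psi\Psi(0;s,t)=s\varphi_1(s)\varphi_2'(t)-t\varphi_1'(s)\varphi_2(t). \tag{8}$$

The first two derivatives of $\varphi_1$ and $\varphi_2$ are bounded by one. Hence $\partial_\psi^2\Psi$ is bounded by an absolute constant for $|s|,|t|\le1$.

Suppose that $T/\psi\to0$ along a sequence of laws and positive angles. Pass to a subsequence along which the angles and both laws converge. By the sub-Gaussian bound, the limiting laws lie in $\mathcal E(\kappa,0)$ and have entire characteristic functions. The characteristic functions and their first derivatives converge locally uniformly. The limit of $\xi$ is not Gaussian, because weak convergence to $N(0,1)$ implies convergence in Kolmogorov distance.

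If the limiting angle is positive, the limiting $\Psi$ vanishes on $[-1,1]^2$, and hence everywhere by analyticity. The rotated variables are then independent, contradicting the Darmois–Skitovitch theorem.

If the limiting angle is zero, Taylor's formula shows that (8) vanishes on $[-1,1]^2$ for the limiting laws. Dividing by $t$ and letting $t\to0$ gives $\varphi_1'(s)=-s\varphi_1(s)$ on $[-1,1]$. By analyticity, the limit of $\xi$ is Gaussian, again a contradiction. ∎

**Lemma 10.** *Let $1\le k\le p$ and $0<\eta\le1/2$. If $n\ge C(\kappa)\eta^{-2}\{k\log(ep/k)+\log(1/\delta)\}$, then with probability at least $1-\delta$, every $k$-form $U$ satisfies*

$$\big|\|U\|_n^2-\|U\|^2\big|\le\eta\|U\|^2,$$

*and every $k$-form with $\|U\|\le4$ satisfies $|\mathbb E_ne^{\mathrm iU}-\mathbb Ee^{\mathrm iU}|\le\eta$.*

*Proof.* Fix a set $A$ of $k$ nodes and put $Z=\Sigma_{A,A}^{-1/2}X_A$. Each unit projection of $Z$ is a unit-norm combination of the independent $\xi_j$. Thus $Z$ is isotropic and sub-Gaussian, with a constant depending only on $\kappa$. By Theorem 4.6.1 of Vershynin (2018), $\|\mathbb E_nZZ^\top-\mathrm{Id}\|_2\le\eta$ with probability at least $1-2e^{-x}$, provided $n\ge C(\kappa)\eta^{-2}(k+x)$.

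Next, apply symmetrization and the contraction inequality (Wainwright, 2019, Chapters 4–5) to the 1-Lipschitz functions $\sin$ and $\cos-1$. This gives

$$\mathbb E\sup_{\|a\|_2\le4}\big|(\mathbb E_n-\mathbb E)e^{\mathrm ia^\top Z}\big|\le C\sqrt{k/n}.$$

Changing one observation changes the supremum by at most $2/n$. By the bounded differences inequality, it exceeds its mean by more than $\sqrt{2x/n}$ with probability at most $e^{-x}$. Take $x=k\log(ep/k)+\log(3/\delta)$ and a union bound over $A$. ∎

*Proof of Theorem 4.* Work on the event of Lemma 10 with $k=\min\{2d+2,p\}$. This requires $n\ge C\eta^{-2}\mathcal L$, and we choose $\eta$ below.

**Accuracy of the scores.** Let $U,W$ be linearly independent $(d+1)$-forms. Let $(U^\circ,W^\circ)$ be their Gram–Schmidt orthonormalization with respect to $\|\cdot\|$. The empirical Gram matrix of this pair is within $\eta$ of the identity, and its empirical orthonormalization is $(\widehat U,\widehat W)$. Therefore, with the fitted coefficients held fixed,

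$$\|\widehat U-U^\circ\|+\|\widehat W-W^\circ\|\le C\eta .$$

The functional $T$ is 2-Lipschitz in each argument with respect to $\|\cdot\|$. Lemma 10 also gives $|\widehat T(\widehat U,\widehat W)-T(\widehat U,\widehat W)|\le3\eta$. Hence

$$|\widehat{\mathcal S}(U)-\mathcal S(U)|\le C\eta,\qquad\text{where }\ \mathcal S(U)=\sup_WT(U^\circ,W^\circ). \tag{9}$$

**One iteration.** Suppose that $\mathcal R\ne V$ is ancestral. Some node $j_0\notin\mathcal R$ has all its parents in $\mathcal R$, and its true coefficient vector gives a candidate with $U=\epsilon_{j_0}$. Any form uncorrelated with $\epsilon_{j_0}$ is a combination of the other errors, so $\mathcal S(\epsilon_{j_0})=0$. By (9), the selected candidate $(j,w)$, with $U=X_j-w^\top X$, satisfies $\mathcal S(U)\le C\eta$.

Write $U=\epsilon_j+U'$, where $U'=(\beta_{\cdot,j}-w)^\top X$. Since $\mathcal R$ is ancestral and omits $j$, the form $U'$ is independent of $\epsilon_j$. Also, $\|U\|^2\le2\|U\|_n^2\le4\lambda$.

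If $U'\ne0$, take $W=\epsilon_j$, which is a $(d+1)$-form. Up to the sign of its second coordinate, $(U^\circ,W^\circ)$ is the rotated pair of Lemma 9, with $\xi=\xi_j$, $\xi'=U'/\|U'\|$, and

$$\sin\psi=\frac{\|U'\|}{\|U\|},\qquad \cos\psi=\frac{\sigma_j}{\|U\|}\ge\frac1{2\sqrt\lambda}.$$

Thus $\mathcal S(U)\ge c\|U'\|$. In all cases,

$$\|(\beta_{\cdot,j}-w)^\top X\|\le C_1\eta,\qquad C_1=C_1(\lambda,\kappa,\nu). \tag{10}$$

**Part (i).** Take $\eta$ to be a small multiple of $\beta$, so that $C_1\eta<\beta$. Suppose that $j$ has a parent outside $\mathcal R$, and let $l$ be the last such parent in a true ordering. No node of $\mathcal R$ and no other parent of $j$ is a descendant of $l$. Hence $\epsilon_l$ has coefficient $\beta_{l,j}$ in $U'$, so $\|U'\|\ge\beta$. This contradicts (10). Therefore $\mathcal R\cup\{j\}$ is ancestral, and induction completes the proof.

**Part (ii).** Put $\Xi=\min\{\lambda^{d-1},\Lambda_{\min}(\Sigma)^{-1}\}$, and note that $\Xi\ge1/\lambda$. Suppose that $\mathrm{supp}(w)\ne\mathrm{Pa}(j)$. Then Proposition 1 and the inequality $\|\beta_{\cdot,j}-w\|_2\ge\beta$ give $\|U'\|^2\ge\beta^2/\Xi$. This contradicts (10) when $\eta$ is a small multiple of $\beta/\sqrt\Xi$. Hence the selected parent set is correct, $\mathcal R\cup\{j\}$ is ancestral, and induction again applies.

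**Part (iii).** Since $d\log(ep/d)\le p$, part (i) gives a valid ordering with probability at least $1-\delta/3$. Condition on the first half of the sample. Let $\widehat\Sigma$ be the second-moment matrix of the other half. Lemma 10 with $k=p$ gives $\widehat\Sigma\succeq\Sigma/2$ with probability at least $1-\delta/3$.

Let $A$ be the set of predecessors of $j$. Given the observations of $X_A$, the error in the least squares coefficient of $X_l$ is sub-Gaussian, with variance proxy at most $C(\widehat\Sigma_{A,A}^{-1})_{ll}/n$. On the event $\widehat\Sigma_{A,A}\succeq\Sigma_{A,A}/2$,

$$(\widehat\Sigma_{A,A}^{-1})_{ll}\le2(\Sigma^{-1})_{ll}=2\Big(\sigma_l^{-2}+\sum_h\beta_{l,h}^2\sigma_h^{-2}\Big)\le\frac{9p}2.$$

A union bound shows that the probability that $\widehat\Sigma\succeq\Sigma/2$ and some coefficient error reaches $\beta/2$ is at most $2p^2\exp(-cn\beta^2/p)\le\delta/3$. ∎

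## 10 Proof for Theorem 5

We use Fano's inequality in the following form (Wainwright, 2019, Section 15.3). Suppose that $k$ models have distinct graphs, and each has KL divergence at most $x$ from a common reference law. Then every estimator has average error probability at least $1-(nx+\log2)/\log k$. This is at least $1/2$ if

$$k\ge16\quad\text{and}\quad nx\le\tfrac14\log k. \tag{11}$$

Switching one reader from off to on changes only its conditional law, which is shifted by $b\Delta$. By Assumption 3 and Proposition 2(iii), the divergence for one observation satisfies

$$\mathrm{KL}(\text{on}\,\|\,\text{off})\le\mathcal Ib^2\,\mathrm{Var}(\Delta)\le C\beta^2K^{-2m}. \tag{12}$$

**Choice of parameters.** Make the following choices in order.

1. Set $K^2=\lambda^{1-\gamma}$.
2. Choose $\rho$ close to one and $a>0$ small, so that $2K^2/\{(1+\rho)(1-a)\}\le\lambda$.
3. Set $\theta=\sqrt{a/r}$. Then $r\theta^2=a$, and hence $\lambda_1\le\lambda$. As $r\to\infty$, we have $r\theta\to\infty$ and $\chi\to2$. Fix an even $r$ with $r\theta>1$ and $K^\chi<\lambda$.
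4. Choose $\omega$ with $1+1.9\,\omega^2\mu^2\le\lambda$.

By Proposition 2, all variances in the module are at most $\lambda$, and the module has at most $q+C_2\lambda^m$ nodes for a constant $C_2$. A reader has variance at most

$$1+b^2\Big(\mu+\frac{\sqrt{\lambda_1}}{K-1}\Big)^2.$$

Choose $\beta_0$ so that, for all $\beta\le\beta_0$, this is at most $\lambda$, $b\le3/2$, and all module weights have magnitude at least $\beta$. None of these choices depends on $p$, $d$, $q$ or $m$.

**The family of models.** Take $q=1$. Let $m$ be the largest integer with $m\le d-1$ and $1+C_2\lambda^m\le p/2$. For large $d_0$, we have $m\ge1$, $r\le d$ and $p\ge32$. Maximality of $m$ gives $\lambda^m\ge c\min\{\lambda^d,p\}$.

Use one module, and let all remaining nodes be readers. There are at least $p/2$ readers. For each reader, form the model in which it alone is on. These models belong to $\mathcal M_{p,d}(\lambda,\beta)$, have distinct graphs, and share an ordering.

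Take the model with all readers off as the reference law. By (12), condition (11) holds whenever $n\le c\beta^{-2}K^{2m}\log p$. Since $K^{2m}=\lambda^{(1-\gamma)m}$, the theorem follows. ∎

## 11 Proof for Theorem 7

Choose the module parameters as in Section 10, with $1/2$ in place of $\gamma$, and put $L=\lceil9/\gamma\rceil$. Assume $d\le p/(2L^2)$. Let $m$ be the largest integer with $L^2m\le d$ and $C_2\lambda^m\le p/(2L^2)$. For large $d_0$, we have $m\ge1$, $r\le d$, and $K^{2m}\ge c\min\{e^d,p\}^c$ for some $c>0$.

Take $L$ independent modules with block size $q=d-Lm$. Together they use at most $p/L$ nodes. Give every remaining node $j$ an independent uniform label $a_j\in\{1,\dots,L\}$ and the equation

$$X_j=b\sum_{l=1}^L\big(R_m^{(l)}-\Delta^{(l)}\big)+b\Delta^{(a_j)}+\epsilon_j,$$

where superscripts index the modules. The parents of this reader are the $Lm$ tree roots and the $q$ nodes of block $a_j$. Its indegree is exactly $d$, so $|E|\ge pd/2$. Its variance is at most $1+CLb^2$. Hence all these models lie in the class when $\beta_0$ is small, and they share an ordering.

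At most $pd/L$ edges end inside a module, and at most $pd/L$ edges run from tree roots to readers. All other edges run from a block to a reader. Let $\pi_{j,l}$ be the number of edges of $\widehat E$ from block $l$ to reader $j$, divided by $\max\{|\widehat E|,pd/2\}$. Then

$$\frac{|\widehat E\cap E|}{|\widehat E\cup E|}\le\frac4L+\sum_j\pi_{j,a_j},\qquad \sum_{j,l}\pi_{j,l}\le1,\qquad 0\le\pi_{j,l}\le\frac2p.$$

Suppose that $n\le c'\beta^{-2}K^{2m}$ for a sufficiently small $c'>0$. Fix a reader $j$ and all other labels. By (12) and Pinsker's inequality, the law of the sample is within total variation $1/L$ of the law obtained by deleting $b\Delta^{(a_j)}$ from the equation of $j$. The latter law does not depend on $a_j$.

Now average over the other labels. The law of the sample given $a_j=l$ is then within total variation $2/L$ of its unconditional law. Therefore,

$$\mathbb E\,\pi_{j,a_j}\le\frac1L\sum_l\mathbb E\,\pi_{j,l}+\frac4{pL}.$$

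Summing over $j$ bounds the expected overlap ratio, averaged over the labels, by $(4+1+4)/L\le\gamma$. Some fixed choice of labels satisfies the same bound. ∎

## 12 Proof for Theorem 8

The nodes in a level of a tree share a common signal, which can create a large eigenvalue. We remove it by a triangular change of variables that nearly annihilates constant vectors. The inverse of this change is sparse, so the result is again a sparse SEM.

**Lemma 11.** *Let $\ell,h\ge1$ be integers, and put $J=2^{1/(2\ell)}$ and $\alpha=1-J^{-2}$. There are $h\times h$ matrices $\Phi$ and $P$ such that:*

*(i) $\Phi$ is diagonal, with entries $\phi_u\in[1,\sqrt2]$;*

*(ii) $P$ is strictly lower triangular, with entries in $\{0,\alpha\}$ and at most $\ell(1+\log_2h)$ nonzero entries per row;*

*(iii) $Q=\Phi(\mathrm{Id}+P)^{-1}$ satisfies $\|Q\Phi^{-1}\|_2\le J$, $\|Q\|_2\le2$, and $\|Q\mathbf 1\|_2\le\alpha^{-1/2}$.*

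*Proof.* Consider an auxiliary rooted tree in which a vertex at depth $t\ge0$ has two children if $\ell$ divides $t+1$, and one child otherwise. Keep its first $h$ vertices in breadth-first order. Their depths are at most $\ell(1+\log_2h)$.

Set $\phi_u=J^{\,t\bmod\ell}$ for $u$ at depth $t$. Set $P_{uv}=\alpha$ exactly when $v$ is a strict ancestor of $u$. Then (i) and (ii) hold, and

$$\sum_{v\text{ child of }u}\phi_v^2\le J^2\phi_u^2. \tag{13}$$

Let $x=(\mathrm{Id}+P)y$, and let $S_u$ be the sum of $y_v$ over the strict ancestors of $u$. Thus $x_u=y_u+\alpha S_u$. Using $1+\alpha J^2=J^2$, direct expansion gives

$$y_u^2+\alpha J^2(S_u+y_u)^2=J^2x_u^2+\alpha S_u^2. \tag{14}$$

We have $S=0$ at the root, and $S_v=S_u+y_u$ for each child $v$ of $u$. Hence (13) gives

$$\sum_u\phi_u^2S_u^2\le J^2\sum_u\phi_u^2(S_u+y_u)^2.$$

Multiplying (14) by $\phi_u^2$ and summing now yields $\|\Phi y\|_2\le J\|\Phi x\|_2$. This proves $\|Q\Phi^{-1}\|_2\le J$, and so $\|Q\|_2\le\sqrt2J\le2$.

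For $x=\mathbf 1$, induction gives $y_u=(1-\alpha)^t=J^{-2t}$ at depth $t$. By (13), the sum of $\phi_u^2$ over depth $t$ is at most $J^{2t}$. Therefore $\|Q\mathbf 1\|_2^2\le\sum_{t\ge0}J^{-2t}=1/\alpha$. ∎

*Proof of Theorem 8.* Fix $K>1$ and $\rho\in[0,1)$ with $2K/(1+\rho)<\sqrt\lambda$. Take a large integer $\ell$, to be fixed below, and let $\alpha$ be as in Lemma 11. Choose an even $r\ge\alpha^{-2}$, and set

$$\theta=\alpha^{-3/4}/r,\qquad \omega=\alpha,\qquad q=1.$$

Then $r\theta=\alpha^{-3/4}>1$ and $\theta\sqrt r\le\alpha^{1/4}<1$. Since $q=1$, $Y_0=Z_1$ is itself a node.

**The modified module.** In each tree, divide the nodes other than the root into groups: the leaves with a plus sign, the leaves with a minus sign, and one group for each height $1,\dots,D-1$. Apply Lemma 11 to each group.

First, replace the error $\epsilon_u$ of each grouped node by $\epsilon_u/\phi_u$. Set $\phi_u=1$ at the roots. Equations (6) and (7) continue to hold with the rescaled errors. Since $\phi_u\ge1$, so does Proposition 2(iii).

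Each group now has a vector equation $U=\Upsilon+\Phi^{-1}\epsilon$, where $\Upsilon$ collects the contributions of earlier nodes. Replace $U$ by the observed vector $\widetilde U=QU$. Then

$$\widetilde U=\Phi\Upsilon-\Phi P\Phi^{-1}\widetilde U+\epsilon,\qquad U=(\mathrm{Id}+P)\Phi^{-1}\widetilde U.$$

Substitute the second identity wherever $U$ enters a later equation. Since $P$ is strictly lower triangular, this gives an acyclic SEM with unit-variance errors. The variables $Y_0,\dots,Y_m$ remain nodes. Attach one reader (5).

**Weights and indegree.** The nonzero weights in the modified module have the following magnitudes:

- within a group, they lie in $[\alpha/\sqrt2,\ \sqrt2\alpha]$;
- from some $Y_l$ to a leaf group, they lie in $[\alpha/2,\ 3\alpha/\sqrt2]$;
- between consecutive heights, they lie in $[\theta\alpha/\sqrt2,\ \sqrt2\theta(1+r\alpha)]$.

The last bound holds because such a weight is $\theta\phi_u/\phi_v$ times a sum of at most $r$ entries from one column of the nonnegative matrix $\mathrm{Id}+P$. All three upper limits tend to zero as $\ell\to\infty$. For fixed $\ell$ and $r$, all lower limits are positive constants.

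Each group has at most $r^D$ nodes, and $D=O(m)$. By Lemma 11(ii), there is a constant $C_3$, independent of $m$, such that the module and its reader have indegree at most $C_3m$ and at most $e^{C_3m}$ nodes.

**The largest eigenvalue.** For a centered random vector $W$, write $[W]=\Lambda_{\max}(\mathrm{Cov}\,W)^{1/2}$. This is a seminorm, and $[AW]\le\|A\|_2[W]$ for every matrix $A$. The implied constants in this step depend only on $K$ and $\rho$.

A finite convolution matrix has norm at most the maximum modulus of its generating function on the unit circle. Let $\mathcal H$ be the convolution matrix of $H$. By (7),

$$\|\mathcal H\|_2\le K\max_{|z|=1}\frac{|1-z|}{|1-\rho z|}=\frac{2K}{1+\rho},\qquad [(F_i)_i]=O(1),\qquad [(R_i)_i]=O(1).$$

For each tree node, let $\zeta'_u=\zeta_u-\epsilon_u/\phi_u$ be the noise inherited from the rest of its subtree. It is zero at the leaves, and we also set it to zero at $Y_0$. Let $B$ be the matrix of the original tree edges. Its rows have disjoint supports, so $\|B\|_2=\theta\sqrt r$. On the tree nodes, $\zeta'=\sum_{k\ge1}B^k(\epsilon_u/\phi_u)_u$. Therefore $[\zeta']=O(\alpha^{1/4})$.

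By (4) and (6), the observed vector is the sum of the following five vectors.

1. *Own errors.* This vector equals $\mathcal H(\epsilon_{Y_i})_i$ on $Y_0,\dots,Y_m$, equals $Q\Phi^{-1}\epsilon$ on each group, and equals $\epsilon$ at the reader. These pieces are independent, so its seminorm is at most $\max\{2K/(1+\rho),J\}$.
2. *Inherited noise.* This is the image of $\zeta'$ under a block diagonal matrix with blocks $\mathcal H$ and $Q$. Its seminorm is $O(\alpha^{1/4})$.
3. *Signals.* On a group at height $t<D$ in tree $i$, this vector equals $(r\theta)^{t-D}F_i\,Q\mathbf 1$. Different trees occupy disjoint coordinates, and each has at most two groups of a given height. Thus height $t$ contributes at most $(r\theta)^{t-D}\sqrt{2/\alpha}\,[(F_i)_i]$. The sum over $t$ is $O(\alpha^{1/4})$.
4. *Offsets.* On the leaf groups of tree $i$, this vector equals $\pm\omega R_{i-1}Q\mathbf 1$. Its seminorm is at most $\omega\sqrt{2/\alpha}\,[(R_i)_i]=O(\alpha^{1/2})$.
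5. *The reader's conditional mean.* Its seminorm is $O(b)$, by Proposition 2(iii).

Consequently, in either state of the reader,

$$\Lambda_{\max}(\Sigma)^{1/2}\le\max\Big\{\frac{2K}{1+\rho},\,J\Big\}+O(\alpha^{1/4})+O(b).$$

As $\ell\to\infty$, we have $J\to1$ and $\alpha\to0$. Fix $\ell$ large, and then $\beta_0$ small, so that the right side is at most $\sqrt\lambda$ and all weights have magnitude in $[\beta,3/2]$.

**The family of models.** Let $m$ be the largest integer with $C_3m\le\min\{d,\tfrac12\log p\}$. For large $d_0$, we have $m\ge1$, $p\ge256$, and $K^{2m}\ge c\min\{e^d,p\}^c$ for some $c>0$.

Take $\lfloor\sqrt p\rfloor$ disjoint copies of the modified module with its reader, and leave all other nodes isolated. The covariance matrix is block diagonal, so $\Lambda_{\max}(\Sigma)\le\lambda$ for every choice of reader states. In particular, all marginal variances are at most $\lambda$, and the models belong to $\mathcal M_{p,d}(\lambda,\beta)$.

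Compare the models in which exactly one reader is on with the model in which all are off. They have distinct graphs and share an ordering. By (12), condition (11) holds for $n\le c\beta^{-2}K^{2m}\log p$, which proves the theorem. ∎
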